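\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\NPRR}{\texttt{NPRR}}

\title{Private Hoeffding confidence sets from a single derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waudby-Smith, Wu, and Ramdas proved fixed-time and time-uniform Hoeffding inequalities for bounded data released through nonparametric randomized response. This note gives a self-contained proof with the same constants. We write the exponent as a difference of two squared errors and differentiate once, with respect to the mean. The derivative is a perfect square times a factor of evident sign. This replaces the logarithm, second derivative, and Taylor expansion in the usual proofs of Hoeffding's lemma. Their theorem on time-varying means then follows from the same inequality by a telescoping sum, with no Gaussian mixture, and in a form that allows the mechanism to be interactive.
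\end{abstract}

\section{Introduction}

Suppose an analyst wants the average of a sensitive quantity, and each respondent will release only a randomized version of it. Waudby-Smith, Wu, and Ramdas \cite{WWR} showed that the analyst can still report Hoeffding-type confidence bounds, and can update them after every response. Their central result is the time-uniform bound \texttt{NPRR-H-CS} \cite[Theorem 8]{WWR}, which contains the fixed-time bound \texttt{NPRR-H} \cite[Theorem 4]{WWR}. Their proof quotes Hoeffding's lemma and Ville's inequality, and the analytic work lies in the first of these. We give a proof that quotes neither and does that work with one application of the product rule.

\subsection{Background I: Local Privacy}

Raw observations $X_1,X_2,\ldots\in[0,1]$ are released as $Z_1,Z_2,\ldots$. A quantity indexed by $t$ is \emph{predictable} if it is a function of $Z_1^{t-1}:=(Z_1,\dots,Z_{t-1})$. A mechanism whose parameters are allowed to be predictable is \emph{sequentially interactive}. The release $Z_t$ is \emph{$\eps_t$-locally differentially private} (LDP) if, for each value of $Z_1^{t-1}$, changing $X_t$ multiplies the probability of any output by at most $e^{\eps_t}$.

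\subsection{Background II: Time-uniform Coverage}

Fix $\alpha\in(0,1)$. A lower confidence interval (CI) for $\mu^\star$ is a statistic $L_n$ with $\PP(\mu^\star\ge L_n)\ge1-\alpha$. A lower confidence sequence (CS) satisfies $\PP(\forall t,\ \mu^\star\ge L_t)\ge1-\alpha$. When these are computed from $\eps_t$-LDP releases alone, we follow \cite{WWR} and call them a $(1-\alpha,(\eps_t)_t)$-LPCI and LPCS.

\subsection{Contributions and Outline}

Section~\ref{sec:nprr} recalls the mechanism, Section~\ref{sec:results} states the theorems, and Appendix~\ref{app:proofs} proves them. There are two simplifications.
\begin{enumerate}
\item[(a)] We prove the main theorem using the first-derivative identity \eqref{eq:square} as the only piece of calculus (Section~\ref{proof:cs}).
\item[(b)] We deduce the CS for time-varying means \cite[Theorem 9]{WWR} from the same inequality, with no integration (Section~\ref{proof:varying}). The deduction covers interactive mechanisms, a case left for future work in \cite[Section 3.4]{WWR}.
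\end{enumerate}

\subsection{Related Work}

Hoeffding's lemma has two standard proofs. The original \cite{Hoeffding}, written out for supermartingales by Vovk \cite{VovkH}, bounds the exponential by a chord and expands a logarithm to second order. The other identifies the second derivative of the cumulant generating function with a variance under a tilted law \cite[Lemma 2.2]{BLM}. Either one, followed by Ville's inequality \cite{Ville}, gives time-uniform bounds; see Howard et al.\ \cite{Howard20}. These are the simplest earlier routes to the main theorem that we know. We keep Hoeffding's chord. Our passage from one step to all times is the classical inductive proof of Ville's inequality, also familiar from Lundberg's bound in ruin theory.

The work closest to (a) is Vovk's paper on defensive forecasting \cite{VovkD}. Its Lemma 2 states the squared-error form of the two-point inequality for forecasts in $[0,1]$ and deduces it \emph{from} Hoeffding's lemma. Its Lemma 4 obtains such inequalities from mixability of the loss, a property characterized by curvature \cite{HKW,ERW}. The squared-error formulation is therefore known. Our addition is its direct verification by \eqref{eq:square}. We have not seen this calculation elsewhere, although one so short may have been noticed before.

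For (b), the boundary is that of Robbins \cite{Robbins,Howard21}, and our tuning parameters are a recentred Vovk--Azoury--Warmuth forecast \cite{VovkC,AW}. The idea of deriving concentration from pathwise regret bounds appears in \cite{RS,OJ,CFKN}. Closest here are Chen et al.\ \cite[Section 5]{CQRZ}, who combine a regret bound for online regression with a sub-Gaussian supermartingale. We use a scalar instance of that idea which reproduces the constants of \cite{WWR} exactly.

\section{Nonparametric Randomized Response}\label{sec:nprr}

At time $t$, the mechanism \NPRR{} of \cite{WWR} uses a predictable integer $G_t\ge1$, a predictable $r_t\in(0,1]$, and fresh randomness. It first rounds $X_t$ without bias to a neighbouring point of the grid $\{0,1/G_t,\dots,1\}$. With probability $r_t$ it releases the rounded value. Otherwise it releases a uniformly chosen grid point.

\begin{proposition}[Privacy; {\cite[Theorem 1]{WWR}}]\label{prop:ldp}
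The release $Z_t$ is $\eps_t$-LDP with $\eps_t:=\log\bigl(1+\frac{(G_t+1)r_t}{1-r_t}\bigr)$, read as $\infty$ when $r_t=1$.
\end{proposition}

The proof is in Section~\ref{proof:ldp}. Every bound below is a function of the releases, so only its coverage will remain to be shown.

Throughout, the $X_t$ are independent and $[0,1]$-valued with means $\mu_t^\star$, and the $Z_t$ are their \NPRR{} releases. Rounding preserves the mean and a uniform grid point has mean $1/2$, so
\begin{equation}\label{eq:mean}
Z_t\in[0,1],\qquad \EE(Z_t\mid Z_1^{t-1})=\zeta_t:=r_t\mu_t^\star+(1-r_t)/2 .
\end{equation}

\section{Private Confidence Sets for Bounded Data}\label{sec:results}

\subsection{The Fixed-time Hoeffding CI}

\begin{theorem}[\texttt{NPRR-H}; {\cite[Theorem 4]{WWR}}]\label{thm:ci}
Suppose $X_1,\dots,X_n$ have common mean $\mu^\star$, and put $\bar r_n:=\frac1n\sum_{i=1}^n r_i$. A lower $(1-\alpha,(\eps_t)_t)$-LPCI for $\mu^\star$ is
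\[
\dot L_n:=\frac{\sum_{i=1}^n(Z_i-(1-r_i)/2)}{n\bar r_n}-\sqrt{\frac{\log(1/\alpha)}{2n\bar r_n^2}} .
\]
\end{theorem}

Section~\ref{proof:ci} obtains this by specializing the next theorem, which is the main one.

\subsection{The Time-uniform Hoeffding CS}

\begin{theorem}[\texttt{NPRR-H-CS}; {\cite[Theorem 8]{WWR}}]\label{thm:cs}
Suppose $X_1,X_2,\ldots$ have common mean $\mu^\star$. Let $(\lambda_t)_{t\ge1}$ be any predictable real sequence, and put $D_t:=\sum_{i=1}^t r_i\lambda_i$. A lower $(1-\alpha,(\eps_t)_t)$-LPCS for $\mu^\star$ is
\[
\bar L_t:=\frac{\sum_{i=1}^t\lambda_i(Z_i-(1-r_i)/2)}{D_t}-\frac{\log(1/\alpha)+\sum_{i=1}^t\lambda_i^2/8}{D_t},
\]
where $\bar L_t:=-\infty$ whenever $D_t\le0$.
\end{theorem}

The proof, in Section~\ref{proof:cs}, compares the true conditional mean $\zeta_t$ with the rival forecast $\zeta_t+\lambda_t/4$ under squared error.

\begin{remark}[The sign of $D_t$]
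The restriction to $D_t>0$ is implicit in \cite{WWR}, whose proof divides an inequality by $D_t$. It is also necessary. If $r_1=1$, $X_1\equiv0$, and $\lambda_1=-1$, the displayed formula returns $\log(1/\alpha)+1/8$, which exceeds $\mu^\star=0$.
\end{remark}

\noindent\textbf{Why is this simpler than the usual proof?}
The standard arguments fix the mean and vary $\lambda$. They take a logarithm, differentiate twice, recognize the resulting quotient as a variance or as a product $u(1-u)$, bound it by $1/4$, and apply Taylor's theorem. We fix the rival forecast $q$ and vary the mean $p$. The function $F$ to be bounded then satisfies
\[
F(q)=1,\qquad F'(p)=(1-2p)^2\times(\text{a number with the sign of }q-p),
\]
and so $F\le1$. This one computation replaces all five operations.

\subsection{The CS for Time-varying Means}

Now let the means be arbitrary, and write $\widetilde\mu_t^\star:=\frac1t\sum_{i=1}^t\mu_i^\star$.

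\begin{theorem}[Time-varying means, with interaction]\label{thm:varying}
Fix $v_0>0$, put $v_t:=v_0+\sum_{i=1}^t r_i^{-2}$, and define
\[
\widehat\mu_t:=\frac1t\sum_{i=1}^t\frac{Z_i-(1-r_i)/2}{r_i},
\qquad
B_t:=\frac1t\sqrt{\frac{v_t}{2}\log\frac{\sqrt{v_t/v_0}}{\alpha}} .
\]
Then $\PP(\forall t\ge1,\ |\widehat\mu_t-\widetilde\mu_t^\star|<B_t)\ge1-\alpha$.
\end{theorem}

The proof is in Section~\ref{proof:varying}. For $r_t\equiv r$ and $v_0=(r\beta)^{-2}$ with $\beta>0$, we get
\[
B_t=\sqrt{\frac{t\beta^2+1}{2(tr\beta)^2}\log\frac{\sqrt{t\beta^2+1}}{\alpha}},
\]
which is exactly the boundary of \cite[Theorem 9]{WWR}. The privacy level stated there is the case $G_t=1$ of Proposition~\ref{prop:ldp}. The proof in \cite{WWR} builds a family of supermartingales, mixes them using Fubini's theorem, and evaluates a Gaussian integral. Ours makes one choice of $(\lambda_t)$ in the inequality already proved for Theorem~\ref{thm:cs}.

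\begin{remark}[What permits interaction?]
Each release is divided by its own $r_i$ before averaging. With this estimator, the normal mixture of \cite{Howard21} would also give Theorem~\ref{thm:varying}.
\end{remark}

\section{Additional Results \& Summary}

The three Hoeffding-type theorems in the main text of \cite{WWR} follow from one derivative, one induction, and one telescoping sum. For Theorems~\ref{thm:ci} and~\ref{thm:cs}, the underlying exponential process is the same as in \cite{WWR}, and the saving lies in the proof of the one-step inequality. Appendix~\ref{app:converse} shows that Theorem~\ref{thm:ci} implies that inequality in turn, so every proof must in effect establish it. For Theorem~\ref{thm:varying}, the mixture construction is removed as well. We do not treat the variance-adaptive, Laplace, or one-sided mixture bounds in the appendices of \cite{WWR}.

\appendix
\section{Proofs of main results}\label{app:proofs}

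\subsection{Prelude: the exponent as a difference of squared errors}

For a predictable real sequence $(\lambda_t)$, put $q_t:=\zeta_t+\lambda_t/4$. Define $M_0:=1$ and
\begin{equation}\label{eq:M}
\log M_t:=\sum_{i=1}^t\bigl[\lambda_i(Z_i-\zeta_i)-\lambda_i^2/8\bigr]
=\sum_{i=1}^t\bigl[2(Z_i-\zeta_i)^2-2(Z_i-q_i)^2\bigr].
\end{equation}
The second equality comes from expanding $(Z_i-\zeta_i-\lambda_i/4)^2$.

\subsection{Proof of Proposition~\ref{prop:ldp}}\label{proof:ldp}

\begin{proof}
Given the past and any input, each grid point is released with probability between $\frac{1-r_t}{G_t+1}$ and $\frac{1-r_t}{G_t+1}+r_t$. The ratio of the second number to the first is $e^{\eps_t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}\label{proof:ci}

\begin{proof}
Extend the data by $X_t\equiv\mu^\star$ for $t>n$, and apply Theorem~\ref{thm:cs} with $\lambda_t\equiv\sqrt{8\log(1/\alpha)/n}$. Then $\bar L_n=\dot L_n$. The sharper bound $\max_{t\le n}\bar L_t$, also given in \cite{WWR}, is valid for the same reason.
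\end{proof}

\subsection{Proof of Theorem~\ref{thm:cs}}\label{proof:cs}

\begin{proof}
We treat a single release first and then induct on the number of releases.

\paragraph{Step 1: One derivative.}
Fix $q\in\RR$. For $p\in\RR$, let
\[
f_p(z):=\exp\{2(z-p)^2-2(z-q)^2\},\qquad F(p):=pf_p(1)+(1-p)f_p(0).
\]
Since $\partial_pf_p(z)=-4(z-p)f_p(z)$, the product rule gives
\begin{equation}\label{eq:square}
F'(p)=\bigl(1-4p(1-p)\bigr)\bigl(f_p(1)-f_p(0)\bigr)=(1-2p)^2\bigl(f_p(1)-f_p(0)\bigr).
\end{equation}
The exponent of $f_p(z)$ is affine in $z$ with slope $4(q-p)$, so the last factor has the sign of $q-p$. Hence $F(p)\le F(q)=1$ for every $p$. As the exponential of an affine function, $f_p$ lies below its chord on $[0,1]$. Therefore any $[0,1]$-valued $Z$ with mean $p$ satisfies
\[
\EE f_p(Z)\le\EE\bigl[Zf_p(1)+(1-Z)f_p(0)\bigr]=F(p)\le1 .
\]
Taking $(p,q)=(\zeta_t,q_t)$ and using \eqref{eq:mean} and \eqref{eq:M}, we get $\EE(M_t\mid Z_1^{t-1})\le M_{t-1}$.

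\paragraph{Step 2: One induction.}
Fix $n$. For $0\le t\le n$, let $u_t:=\PP(\max_{t\le s\le n}M_s\ge1/\alpha\mid Z_1^t)$. We show that $u_t\le\alpha M_t$ by downward induction on $t$. Where $M_t\ge1/\alpha$, this holds because $u_t\le1$. Where $M_t<1/\alpha$, we have $u_t=0$ if $t=n$, and otherwise
\[
u_t=\EE(u_{t+1}\mid Z_1^t)\le\alpha\,\EE(M_{t+1}\mid Z_1^t)\le\alpha M_t .
\]
Thus $u_0\le\alpha$, and letting $n\to\infty$ yields
\begin{equation}\label{eq:key}
\PP(\exists t:\ M_t\ge1/\alpha)\le\alpha .
\end{equation}
So far the means $\mu_t^\star$ have been arbitrary. When they all equal $\mu^\star$ and $D_t>0$, substituting \eqref{eq:mean} into \eqref{eq:M} gives $\log(\alpha M_t)=D_t(\bar L_t-\mu^\star)$. By \eqref{eq:key}, with probability at least $1-\alpha$ we have $\bar L_t<\mu^\star$ for all $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:varying}}\label{proof:varying}

\begin{proof}
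We choose $(\lambda_t)$ so that $\log M_t$ controls the squared estimation error on every path, and then apply \eqref{eq:key}.

\paragraph{Step 1: Choosing $\lambda_t$.}
Let $S_0:=0$ and $S_t:=\sum_{i=1}^t(Z_i-\zeta_i)/r_i=t(\widehat\mu_t-\widetilde\mu_t^\star)$. Set
\[
\delta_t:=\frac{S_{t-1}+1/2-\mu_t^\star}{v_t},\qquad \lambda_t:=\frac{4\delta_t}{r_t}.
\]
These are predictable because the means are fixed numbers; the analyst never needs to compute them. By \eqref{eq:mean}, $S_t-v_t\delta_t=(Z_t-1/2)/r_t$.

\paragraph{Step 2: Telescoping.}
Apply the identity $s^2/v=2\delta_ts-v\delta_t^2+(s-v\delta_t)^2/v$ at $(s,v)=(S_t,v_t)$ and at $(S_{t-1},v_{t-1})$. Subtract the second from the first, discard the nonpositive term $-(S_{t-1}-v_{t-1}\delta_t)^2/v_{t-1}$, and double:
\[
\frac{2S_t^2}{v_t}-\frac{2S_{t-1}^2}{v_{t-1}}
\le\underbrace{\frac{4\delta_t(Z_t-\zeta_t)}{r_t}-\frac{2\delta_t^2}{r_t^2}}_{=\ \log M_t-\log M_{t-1}}
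+\frac{2(Z_t-1/2)^2}{r_t^2v_t}.
\]
Since $|Z_t-1/2|\le1/2$ and $r_t^{-2}=v_t-v_{t-1}$, the last term is at most $\frac12(1-v_{t-1}/v_t)\le\frac12\log(v_t/v_{t-1})$. Summing over time,
\[
2S_t^2/v_t\le\log M_t+\tfrac12\log(v_t/v_0).
\]
By \eqref{eq:key}, with probability at least $1-\alpha$ we have $M_t<1/\alpha$ for all $t$. On that event, $|S_t|<tB_t$ for all $t\ge1$.
\end{proof}

\section{Additional result: the one-step inequality is necessary}\label{app:converse}

Assume Theorem~\ref{thm:ci}. Take $r_t=G_t=1$ and independent Bernoulli$(p)$ data, so that $Z_t=X_t$. Put $T_n:=\sum_{i=1}^n(X_i-p)$. As $\alpha$ varies, the theorem says that $\PP(T_n>u)\le e^{-2u^2/n}$ for all $u>0$. For $\lambda>0$ it follows that
\[
\bigl(\EE e^{\lambda(X_1-p)}\bigr)^n=\EE e^{\lambda T_n}
\le1+\int_0^\infty\lambda e^{\lambda u-2u^2/n}\,\mathrm du
\le1+\lambda\sqrt{\pi n/2}\;e^{n\lambda^2/8}.
\]
Taking $n$th roots and letting $n\to\infty$ gives $\EE e^{\lambda(X_1-p)-\lambda^2/8}\le1$. Replacing $X_i$ by $1-X_i$ handles $\lambda<0$. With $q=p+\lambda/4$, this is the inequality $F(p)\le1$ of Section~\ref{proof:cs} for all $p\in[0,1]$ and $q\in\RR$.

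\end{document}
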